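\documentclass[reprint,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{O}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\begin{document}

\title{A Short Proof of the Error and Complexity Bounds of\\
Quantum Resonant Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dimensionality reduction allows a quantum learning algorithm to work with a
few principal components in place of the full data. The quantum resonant
dimensionality reduction (QRDR) algorithm of Yang \emph{et al.} extracts these
components by a Hamiltonian evolution with a weak coupling $c$. Its stated
infidelity is $\epsilon=O(c^2/\Delta^2)$, where $\Delta$ is the spectral gap,
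and its stated running time is $O(d\,\mathrm{polylog}(MN)/\epsilon)$ for $M$
samples, $N$ features and a $d$-sparse covariance matrix. Here we give a short
proof of these bounds. One explicit approximate eigenvector describes the
resonant and the non-resonant components alike, and a three-term identity sums
their errors. The constant in the error bound is independent of the number $R$
of retained components. When the spectrum is not supplied, repeating the same
evolution keeps the total cost within the stated running time. We also show
that a single input sample, unlike the data state, can suffer an extra factor
$\log^2R$ in its infidelity.
\end{abstract}

\maketitle

\section{Introduction}

Many machine learning tasks become easier once the data are projected onto
their leading principal components. The same holds for quantum methods such as
the quantum support vector machine \cite{QSVM}, provided that the projected
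data are delivered as a quantum state. Quantum dimensionality reduction is the
task of preparing that state.

Quantum principal component analysis \cite{QPCA} produces the principal
components by quantum phase estimation (QPE). Yu \emph{et al.} \cite{Yu}
combined QPE with a reference state to compress a whole data set in
superposition, and Ref.~\cite{Li} treats kernels. Building on resonant
transitions of a probe qubit \cite{Wang,QRT,RQPCA}, Yang \emph{et al.}
\cite{Yang} replaced QPE by one Hamiltonian evolution. Their main result is
that this algorithm, QRDR, has infidelity $O(c^2/\Delta^2)$ and runs in time
$O(d\,\mathrm{polylog}(MN)/\epsilon)$, with no register for eigenvalue
estimates. Their argument separates the resonant and off-resonant transitions,
solves each as a two-level system, and adds the probabilities. This is a
heuristic, because the transitions share an initial level and shift its energy.

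There are also general error bounds for dynamics confined by a gap
\cite{Gong,Burgarth,Zhao}, and they are the closest rigorous results we know.
The recent bound of Zhao \emph{et al.} \cite{Zhao} is proved by comparing the
spectral projectors of the perturbed and unperturbed Hamiltonians. It depends
on the norm of the coupling, which in QRDR is of order $c\sqrt R$, and so it
gives only $O(c^2R^2/\Delta^2)$.

We prove the bound $O(c^2/\Delta^2)$ by applying the Hamiltonian to one
explicit vector, Eq.~\eqref{eq:trial}. No detuned two-level problem is solved,
and no perturbation series or perturbed projector appears. The ingredients are
classical. The vector has the form familiar from one level coupled to many
\cite{Fano}, with a first-order correction as in adiabatic elimination. The
cancellation in Eq.~\eqref{eq:three} is the one used in the Calogero model
\cite{Calogero}. Our contribution is the observation that these two facts
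suffice.

Section~\ref{sec:frame} states the result and proves it. The entire error
analysis is Sec.~\ref{sec:error}, which quotes no outside result.
Section~\ref{sec:single} treats single samples, and Sec.~\ref{sec:disc}
discusses the scope of the theorem.

\section{The algorithm and its analysis}\label{sec:frame}

\subsection{Principal components as a quantum state}

Let the rows of $X\in\mathbb{R}^{M\times N}$ be the samples. Suppose that
$A=X^TX$ has at most $d$ nonzero entries in each row, and let
$\lambda_1\ge\lambda_2\ge\cdots\ge0$ be its eigenvalues, with real orthonormal
eigenvectors $v_k$. We retain $R<N$ components and assume that
\begin{equation}
 \Delta=\min_{k\le R}(\lambda_k-\lambda_{k+1})>0 .
\end{equation}
Rescaling $X$ changes none of the states below, so we choose units in which
$d\|A\|_{\max}=1$. Then $\|A\|\le1$, and hence $R\Delta\le1$. If
$\Delta_{\min}$ is the gap in the original units, our $1/\Delta$ equals
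$d\|A\|_{\max}/\Delta_{\min}$ in those units.

Put $w_k=\lambda_k/\mathrm{tr}A$, and let $p=\sum_{k\le R}w_k$ be the retained
fraction of the variance. By the singular value decomposition, the normalized
data state and the target state are
\begin{equation}
 \ket{X}=\sum_k\sqrt{w_k}\,\ket{v_k}\ket{u_k},\qquad
 \ket{Z}=\frac1{\sqrt p}\sum_{k\le R}\sqrt{w_k}\,\ket{k}\ket{u_k},
\end{equation}
where the $u_k$ with $w_k>0$ are orthonormal vectors of the sample register.
Thus $\sqrt p\,\ket Z=V_R\ket X$ with $V_R=\sum_{k\le R}\ket k\bra{v_k}$. The
infidelity of unit vectors $f,f'$ is $1-|\langle f|f'\rangle|^2$.

\subsection{The QRDR algorithm}

QRDR adds a probe qubit and a label register of $r=\lceil\log_2R\rceil$
qubits. Let $L=2^r$, and number the label basis as $e_j=\ket j$,
$1\le j\le L$. Write $e=\ket0^{\otimes r}$ and $Q=I-\ket e\bra e$. The
Hamiltonian of Ref.~\cite{Yang} acts on the probe, label and feature registers
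as
\begin{equation}\label{eq:H}
 \cH=-\ket0\bra0\otimes Q\otimes I
 +\ket1\bra1\otimes\Big(I\otimes A-\sum_j\mu_j\ket j\bra j\otimes I\Big)
 +g\,\sigma_y\otimes B\otimes I,\qquad g=\frac{\pi c}2 .
\end{equation}
Here $B/\sqrt L$ is the $r$-qubit Hadamard transform, and $\mu_j=\lambda_j$ for
$j\le R$. If $L>R$, we set $\mu_j=\lambda_1+1$ on the unused labels.

The last step needs a real reference state $\ket\psi$ that overlaps every
retained component \cite{Yu,Yang}. Put $\phi_k=\langle v_k|\psi\rangle$, and
choose the signs of the $v_k$ so that $\phi_k\ge0$. Let
\begin{equation}
 \kappa=\min_{k\le R}\phi_k>0,\qquad \rho=\max_k\phi_k/\kappa\le1/\kappa .
\end{equation}
Reference~\cite{Yu} takes $\kappa$ to be of order $R^{-1/2}$. Given $\lambda_k$
and $\phi_k$ for $k\le R$, the algorithm proceeds as follows.
\begin{enumerate}
\item Prepare $\ket0\ket e\ket X$.
\item Fix the coupling $c$.
\item Apply $U=e^{-i\cH/c}$.
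\item Postselect the probe on $\ket1$. The intended state is now
 $\ket Y=p^{-1/2}\sum_{k\le R}\sqrt{w_k}\,\ket k\ket{v_k}\ket{u_k}$.
\item Postselect the feature register on $\ket\psi$. Apply
 $T=\sum_{j\le R}(\kappa/\phi_j)\ket j\bra j$ to the label, by a controlled
 rotation of one more qubit followed by postselection.
\end{enumerate}

We use the access model of Ref.~\cite{Yang}. Preparing $\ket X$ or $\ket\psi$,
querying the sparse matrix $A$, and reading a stored table \cite{QRAM} are
unitary operations of cost $\mathrm{polylog}(MN)$. The parameters
$\Delta,p,\kappa,\rho$ are known up to constant factors. We write $\tO$ to omit
factors $\mathrm{polylog}(MN)$. As is tacit in Ref.~\cite{Yang}, these also
absorb the logarithms of $1/\epsilon$, $1/\Delta$, $1/p$ and $1/\kappa$, which
we take to be $O(\log MN)$. All constants in $O(\cdot)$ are absolute, and in a
vector equation $O(x)$ denotes a vector of norm $O(x)$.

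\begin{theorem}
Let $0<\epsilon\le1/4$.
\begin{enumerate}
\item[(i)] For every $c>0$, the state after step 4 has infidelity
 $O(c^2/p\Delta^2)$ with $\ket Y$, and the output has infidelity
 $O(\rho^2c^2/p\Delta^2)$ with $\ket Z$.
\item[(ii)] For a suitable $c$, one run takes time
 $\tO(\rho/(\Delta\sqrt{p\epsilon}))$, succeeds with probability
 $\Omega(p\kappa^2)$, and then has infidelity at most $\epsilon$.
\item[(iii)] If the $\lambda_k$ and $\phi_k$ are not supplied, a procedure that
 repeats the evolution of step 3 prepares $\ket Z$ with infidelity at most
 $\epsilon$, with probability at least $2/3$, in total time
 \begin{equation}\label{eq:total}
  \tO\Big(\frac{R}{\kappa\Delta\sqrt\epsilon}+\frac{R}{p\kappa^2\Delta}\Big).
 \end{equation}
\end{enumerate}
Both procedures use $O(\log R+\log MN)$ qubits. The circuits that output
$\ket Z$ add only $O(\log R)$ qubits to the data registers and the workspace of
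the oracles and the Hamiltonian simulation.
\end{theorem}

Reference~\cite{Yang} takes $p=\Omega(1)$ and regards step 5 as exact in its
error analysis. Its fidelity estimate, Eq.~(21) there, is therefore the first
bound in (i). The second bound accounts for the actual step 5.

\subsection{Errors of QRDR}\label{sec:error}

Since $\cH$ commutes with $A$, the evolution preserves each $\ket{v_k}$. We fix
$k$ and omit this factor. For $k\le R$, define
\begin{equation}
 h_k=\sum_{j\le R,\;j\ne k}\frac1{\lambda_k-\lambda_j}.
\end{equation}

\begin{lemma}
There are real numbers $\theta_k$ such that, on the component $v_k$,
\begin{equation}\label{eq:lemma}
 U\ket0\ket e=
 \begin{cases}
  \ket1\ket k+O(c/\Delta+c|h_k|), & k\le R,\\
  e^{-i\theta_k}\ket0\ket e+O(c/\Delta), & k>R.
 \end{cases}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $g\le\Delta/2$, since the claim is trivial otherwise. Write
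$(a,b)$ for $\ket0a+i\ket1b$, where $a,b\in\mathbb{C}^L$. With
$\delta_j=\lambda_k-\mu_j$ and $D=\mathrm{diag}(\delta_j)$, Eq.~\eqref{eq:H}
reads
\begin{equation}
 \cH(a,b)=(-Qa+gBb,\;gBa+Db).
\end{equation}
The matrix $B$ is symmetric, $Be$ is the all-ones vector, and
$\|B\|^2=L\le2/\Delta$. A detuning $\delta_j$ vanishes only if $j=k\le R$. The
others satisfy $|\delta_j|\ge\Delta$ and
\begin{equation}\label{eq:squares}
 \sum_{\delta_j\ne0}\delta_j^{-2}\le\frac2{\Delta^2}\sum_{n\ge1}\frac1{n^2}+R
 =O(\Delta^{-2}),
\end{equation}
where the term $R$ covers the unused labels.

For a real $E$ different from every $\delta_j$, consider the vector
\begin{equation}\label{eq:trial}
 y=(e+gQBb,\;b),\qquad b_j=\frac g{E-\delta_j}.
\end{equation}
We have $(I-Q)Bb=(\sum_jb_j)e$ and $gBe+Db=Eb$, so that exactly
\begin{equation}
 (\cH-E)y=\big(\beta e-gE\,QBb,\;g^2BQBb\big),\qquad \beta=g\sum_jb_j-E .
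\end{equation}
Both choices of $E$ below satisfy $|E|\le g\sqrt L$ and $\|b\|=O(1)$. Hence
\begin{equation}\label{eq:residual}
 y=(e,b)+O(g/\Delta),\qquad (\cH-E)y=\beta\,(e,0)+O(g^2/\Delta).
\end{equation}
Differentiating $e^{-i\cH(\tau-s)}e^{-iEs}y$ in $s$ gives
\begin{equation}\label{eq:duhamel}
 e^{-i\cH\tau}y-e^{-iE\tau}y
 =-i\int_0^\tau e^{-i\cH(\tau-s)}e^{-iEs}(\cH-E)y\,ds .
\end{equation}
Therefore, for $0\le\tau\le1/c$,
\begin{equation}\label{eq:key}
 e^{-i\cH\tau}(e,b)=e^{-iE\tau}(e,b)+O(c/\Delta+|\beta|/c).
\end{equation}

If $k>R$, all $\delta_j$ are negative. Then $\beta$ is continuous in $E\ge0$,
positive at $E=0$ and negative at $E=g\sqrt L$. Choose $E$ in between with
$\beta=0$. Since $|b_j|\le g/|\delta_j|$, Eq.~\eqref{eq:squares} gives
$b=O(g/\Delta)$, and Eq.~\eqref{eq:key} is the claim.

If $k\le R$, choose $E=\pm g$. Then $b_k=\pm1$ and $|b_j|\le2g/|\delta_j|$ for
$j\ne k$, so $b=\pm e_k+O(g/\Delta)$. Moreover,
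\begin{equation}\label{eq:beta}
 \beta=g^2\sum_{j\ne k}\frac1{\pm g-\delta_j}=-g^2h_k+O(g^2/\Delta).
\end{equation}
Indeed, dropping $\pm g$ changes the sum by at most
$2g\sum_{j\ne k}\delta_j^{-2}=O(1/\Delta)$, and the unused labels then
contribute at most $R\le1/\Delta$. Averaging Eq.~\eqref{eq:key} over the two
signs gives
\begin{equation}\label{eq:rabi}
 e^{-i\cH\tau}\ket0\ket e
 =\cos(g\tau)\ket0\ket e+\sin(g\tau)\ket1\ket k+O(c/\Delta+c|h_k|).
\end{equation}
At $\tau=1/c$ we have $g\tau=\pi/2$.
\end{proof}

\begin{proof}[Proof of (i)]
For distinct reals $x,y,z$,
\begin{equation}\label{eq:three}
 \frac x{(x-y)(x-z)}+\frac y{(y-x)(y-z)}+\frac z{(z-x)(z-y)}=0 .
\end{equation}
Since $w_k$ is proportional to $\lambda_k$, the cross terms in
$\sum_kw_kh_k^2$ cancel triple by triple. Thus
\begin{equation}\label{eq:average}
 \sum_{k\le R}w_kh_k^2
 =\sum_{k\le R}w_k\sum_{j\le R,\;j\ne k}\frac1{(\lambda_k-\lambda_j)^2}
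 \le\frac{\pi^2}{3\Delta^2}.
\end{equation}
By the Lemma, step 4 leaves the unnormalized vector $\sqrt p\,\ket Y+\xi$,
where $\xi=\sum_k\sqrt{w_k}\,\xi_k\otimes v_k\otimes u_k$ and $\xi_k$ is the
part of the error in Eq.~\eqref{eq:lemma} with probe $\ket1$. The summands are
orthogonal, so Eq.~\eqref{eq:average} gives $\|\xi\|=O(c/\Delta)$. The
infidelity is the squared distance from $\ket Y$ to the line through
$\sqrt p\,\ket Y+\xi$, which is at most $\|\xi\|^2/p$.

Step 5 maps $\sqrt p\,\ket Y$ to $\kappa\sqrt p\,\ket Z$. It maps $\xi$ to
$\sum_k\sqrt{w_k}\,\phi_k\,(T\xi_k)\otimes u_k$, whose norm is at most
$\rho\kappa\|\xi\|$. The output therefore has infidelity at most
$\rho^2\|\xi\|^2/p$.
\end{proof}

\subsection{Complexity of QRDR}\label{sec:cost}

We quote three standard subroutines. Only the first is needed for (ii).
\begin{enumerate}
\item[(S1)] \emph{Hamiltonian simulation} \cite{LC,GSLW}. Call an operator
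 block-encoded if a constant multiple of it is a block of a unitary of cost
 $\tO(1)$. Matrices with sparse access and $d\|\cdot\|_{\max}=O(1)$ are
 block-encoded, as are sums of a bounded number of block-encoded operators. For
 a block-encoded Hermitian $H$, the controlled evolution $e^{-iH\tau}$ can be
 implemented with error $\zeta$ using $O(|\tau|+\log(1/\zeta))$ calls to the
 encoding and $O(1)$ further qubits.
\item[(S2)] \emph{Phase estimation} \cite{Kitaev}. Using controlled evolution
 under $A$ for total time $O(\eta^{-1}\log(1/\zeta))$, one can sample an
 eigenvalue of $A$ from the spectral distribution of $\ket\psi$, with accuracy
 $\eta$ and failure probability $\zeta$.
\item[(S3)] \emph{Amplitude estimation} \cite{BHMT}. The norm of a flagged part
 of the output of a unitary circuit can be estimated with accuracy $\eta$ and
 failure probability $\zeta$, using $O(\eta^{-1}\log(1/\zeta))$ calls to the
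 circuit and its inverse.
\end{enumerate}
The parameter $\zeta$ enters only logarithmically, so we make it negligible.

\begin{proof}[Proof of (ii)]
Take $c$ to be a small constant times $\Delta\sqrt{p\epsilon}/\rho$. Then
$\rho\|\xi\|\le\sqrt{p\epsilon}/2$ in the proof of (i). This gives the stated
infidelity and a success amplitude of at least $\kappa\sqrt p/2$. The
Hamiltonian is the sum of a bounded diagonal matrix, $\ket1\bra1\otimes
I\otimes A$, and $g\sqrt L\le1$ times a product of one-qubit gates. By (S1),
$U$ costs $\tO(1/c)$. The probe, the label and the rotation use $r+2$ qubits.
\end{proof}

It remains to obtain the classical inputs, a step that Ref.~\cite{Yang} takes
from other work. An error of at most $\eta$ in each $\mu_j$ changes $U$ by at
most $\eta/c$. For a single evolution this calls for $\eta$ of order
$c\sqrt\epsilon$, that is, of order $\Delta\epsilon$. The resulting cost
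$1/(\Delta\epsilon)$ is too high for the smallest gaps allowed in
Ref.~\cite{Yang}. We avoid it by repeating a short evolution, a standard way to
sharpen a spectral filter (see, e.g., Ref.~\cite{Meister}).

\begin{proof}[Proof of (iii)]
Let $m$ be an integer of order $\log(R/\kappa p\epsilon)$, with a large enough
constant. Let $c$ be a small constant times $\Delta/(m\log2R)$, and let
$\eta=c/8m<\Delta/4$.

First, draw $O(\kappa^{-2}\log2R)$ samples of accuracy $\eta$ by (S2). With high
probability each of $\lambda_1,\dots,\lambda_R$ occurs. Select the largest
remaining sample and discard all samples within $\Delta/2$ of it, $R$ times in
all. This finds $\lambda_1,\dots,\lambda_R$ to within $\eta$ in time
$\tO(1/\kappa^2\Delta)$. Use these estimates in Eq.~\eqref{eq:H}.

Second, for $k\le R$, consider the operator
$F_k=\bra1\bra k\,U\,\ket0\ket e$ on the feature register. It is a contraction
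and is diagonal in the basis $v_j$. Since $|h_j|\le2(1+\ln R)/\Delta$, the
Lemma gives
\begin{equation}
 \big\|F_k-\ket{v_k}\bra{v_k}\big\|\le O(c\log(2R)/\Delta)+\eta/c\le1/4m .
\end{equation}
Hence $G_k=(F_k^\dagger F_k)^m$ has an eigenvalue in $[1/2,1]$ on $v_k$ and
eigenvalues in $[0,16^{-m}]$ on the other $v_j$. It follows that
$\nu_k=\|G_k\psi\|\ge\kappa/2$ and $G_k\psi/\nu_k=v_k+O(16^{-m}/\kappa)$. By
the choice of $m$,
\begin{equation}\label{eq:filter}
 \sum_{k\le R}\nu_k^{-1}\ket k\bra\psi G_k\ket X
 =\sqrt p\,\ket Z+O(\sqrt{p\epsilon}).
\end{equation}
The estimate remains true if each $\nu_k$ has relative error
$O(\sqrt\epsilon)$.

To implement Eq.~\eqref{eq:filter}, prepare a second label register in the
state proportional to $\sum_k\nu_k^{-1}\ket k$. Controlled on $k$, apply the
$2m$ factors of $G_k$, and then postselect the feature register on $\ket\psi$.
Each factor is $U$ or $U^\dagger$, with controlled bit flips exchanging
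$\ket0\ket e$ and $\ket1\ket k$, followed by postselection on $\ket0\ket e$.
The probe and the first label register are thus reused, and $k$ is never
measured. An attempt costs $\tO(1/\Delta)$ and succeeds with probability
$\Omega(p/\sum_k\nu_k^{-2})=\Omega(p\kappa^2/R)$. This gives the second term of
Eq.~\eqref{eq:total}, which also covers the eigenvalue search.

Finally, the $\nu_k$ are estimated beforehand by (S3), with accuracy
$O(\kappa\sqrt\epsilon)$. To make the circuit for $G_k\psi$ unitary, replace
each postselection by incrementing a counter of $O(\log m)$ qubits upon failure
\cite{LW}, and flag the counter value zero. The $R$ estimates give the first
term of Eq.~\eqref{eq:total}. The registers for (S2) and (S3) have
$O(\log MN)$ qubits and are used only in these preliminary stages. Reducing
$\epsilon$ by a constant factor completes the proof.
\end{proof}

We can now read off the running time in the regime of Ref.~\cite{Yang}. Let
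$p=\Omega(1)$, and let $R$ and $1/\kappa$ be polylogarithmic in $N$. In the
original units, Eq.~\eqref{eq:total} becomes
$\tO(d\|A\|_{\max}/(\Delta_{\min}\sqrt\epsilon))$ for every gap. If also
$\|A\|_{\max}=O(1)$ and $\Delta_{\min}=\Omega(\sqrt\epsilon/R)$, the total time
is
\begin{equation}
 O\big(d\,\mathrm{polylog}(MN)/\epsilon\big).
\end{equation}
Repeating the run in (ii) until it succeeds gives the same bound.
Table~\ref{tab} compares the available error analyses.

\begin{table}[h]
\caption{Infidelity after step 4 for $p=\Omega(1)$.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Bound & Status\\
\hline
Separate two-level systems \cite{Yang} & $O(c^2/\Delta^2)$ & heuristic\\
\hline
Perturbed spectral projectors \cite{Zhao} & $O(c^2R^2/\Delta^2)$ & proved\\
\hline
The vector in Eq.~\eqref{eq:trial} & $O(c^2/\Delta^2)$ & proved\\
\hline
\end{tabular}
\end{table}

\section{Single samples in quantum machine learning}\label{sec:single}

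A classifier trained on $\ket Z$ must also reduce each new sample $\ket x$.
Suppose that $\ket x$ has weight $p_x$ on the retained components. The Lemma
and the bound $|h_k|\le2(1+\ln R)/\Delta$ give infidelity
$O(c^2\log^2(2R)/p_x\Delta^2)$ after step 4. The logarithm does not affect the
complexity bounds, but it cannot be removed.

To see this, let $k\le R$ and $g\le\Delta/2$. Insert Eqs.~\eqref{eq:residual},
\eqref{eq:beta} and \eqref{eq:rabi} into Eq.~\eqref{eq:duhamel}, and average
over the two signs. Up to $O(c/\Delta+c^2h_k^2)$, we obtain
\begin{equation}
\begin{aligned}
 U\ket0\ket e
 &=\ket1\ket k+ig^2h_k\int_0^{1/c}\cos(gs)
   \big[\sin(gs)\ket0\ket e+\cos(gs)\ket1\ket k\big]\,ds\\
 &=\Big(1+\frac{i\pi gh_k}4\Big)\ket1\ket k+\frac{igh_k}2\ket0\ket e .
\end{aligned}
\end{equation}
For eigenvalues with equal spacing $\Delta$, we have
$h_1=-h_R\ge(\ln R)/\Delta$. Take $R$ large and $c\ll\Delta/\ln R$. The two
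components of the sample $(v_1+v_R)/\sqrt2$ then acquire a relative phase of
order $c\log R/\Delta$, so the upper bound is attained. Likewise, the input
$v_1$ fails to flip the probe with probability of order $c^2\log^2R/\Delta^2$.

Consequently the estimate for individual eigenvectors in Eq.~(20) of
Ref.~\cite{Yang} does not hold uniformly in $R$. The fidelity bound for the
data state does hold, because its weights are proportional to the eigenvalues
and Eq.~\eqref{eq:average} applies.

\section{Discussion}\label{sec:disc}

The error bound of QRDR follows from one approximate eigenvector and one
algebraic identity. The running time then follows by counting calls to standard
subroutines. Parts (i) and (ii) concern the original algorithm, with the inputs
listed in Ref.~\cite{Yang} and the overlaps required by its last step. Part
(iii) modifies the circuit so that the cost of finding these inputs is covered
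as well. Only the first $R$ gaps of $A$ are assumed to be nonzero. The error
analysis uses our choice of units only through $R\Delta\le1$, so (i) holds in
any units with $\min(\Delta,1/R)$ in place of $\Delta$.

Three points of interpretation should be noted. First, the gap condition is
printed in Ref.~\cite{Yang} as $\Delta_{\min}=O(\epsilon^{0.5}/R)$, and we read
it as the lower bound that the argument requires. Second, the overlap condition
on $\ket\psi$ is inherited from the decoupling method of Ref.~\cite{Yu}. Third,
Eq.~\eqref{eq:total} implies the three-term cost in Eq.~(23) of
Ref.~\cite{Yang} for polylogarithmic $R$ and $1/\kappa$, the regime of the main
result there. For larger $R$ we claim Eq.~\eqref{eq:total}, and not the powers
of $R$ in that formula. It counts the evolution only once, although step 5
succeeds with probability about $\kappa^2\le1/R$.

\end{document}
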